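# A Sharp Dimension Bound for Mixtures of Independent-Source Models, With Application to Unsupervised Common Spatial Patterns

Claude

*Autonomous unpublished manuscript*

***Abstract*—Common spatial patterns (CSP) can be found without labels for two Gaussian classes, or two elliptical classes of the same type. This paper treats $K$ classes, each a linear combination of finitely many independent finite-variance sources. The number of sources, their laws and their mixing vectors are unknown and may depend on the class. We prove that, among all such models with at most $K$ classes, the unlabeled distribution determines the class priors and covariances whenever every two covariances differ by a matrix of rank above $8(K-1)$. For two classes with unrestricted means, nine CSP eigenvalues different from one suffice, and eight do not. Linear growth in $K$ is necessary. If the data also have an exponential moment, the class laws are determined. These results follow from a sharp theorem on a functional equation: if $n$ products of analytic functions of real linear forms add up to zero, and no proper subsum does, their ratios depend on at most $4(n-2)$ linear forms. A pointwise version holds under finite smoothness.**

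***Index Terms*—Common spatial patterns, independent component analysis, finite mixtures, identifiability, Sylvester–Gallai theorem.**

## I. Introduction

In a brain-computer interface, common spatial patterns (CSP) are the filters whose output power differs most between two mental tasks [1]. They are computed from the class covariances of the electroencephalogram (EEG), which normally requires labeled trials. Martín-Clemente *et al.* [2] showed that kurtosis maximization recovers them without labels when the two classes are Gaussian, or elliptical with a common generator. They also pointed out that the same criterion yields independent component analysis (ICA) when the data consist of independent sources, and they found that about a third of their EEG data failed a test of ellipticity.

This leads to the case in which both structures are present: there are several classes, and each consists of independent sources. Such ICA mixture models are established tools for unsupervised classification and EEG segmentation [3], [4]. Before choosing a criterion, one must know whether unlabeled data determine the classes at all. Zhu and Hunter [5] left this question open even for square mixing matrices.

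Identifiability is classical for a single class [6], [7], for Gaussian classes [8], and, under linear independence conditions, for classes with independent coordinates in one known basis [9], [10]. Recent work gives efficient clustering of well-separated centered Gaussians [11], and identification from several mixtures with different priors under marginal independence [12]. These results do not cover a single mixture with unknown source laws and class-dependent mixing vectors.

Here we determine how many directions an ambiguity between two such models can involve. The answer is linear in the number of classes and does not depend on the numbers of sensors or sources. It yields a condition for unsupervised CSP that requires only finite variances. The results concern identifiability and consistency; no efficient algorithm is claimed.

Section II introduces the model and Section III states the identifiability results. Section IV presents the functional equation behind them. Section V tests the hypotheses against exact examples, and Section VI concludes. The proofs are in the Appendices.

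## II. Common Spatial Patterns and Source Models

Given positive definite class covariances $\Sigma_1,\Sigma_2$ on $\mathbb R^p$, the CSP filters are the solutions of

$$\Sigma_1w=R\,\Sigma_2w. \tag{1}$$

A filter is discriminative when $R\ne1$. The number of such eigenvalues is $\operatorname{rank}(\Sigma_1-\Sigma_2)$.

A *source model* is the law of a finite sum $\sum_iZ_ia_i$, where the $Z_i$ are independent real random variables and $a_i\in\mathbb R^p\setminus\{0\}$. There may be many more sources than sensors. Gaussian and constant sources are allowed, so arbitrary Gaussian noise and arbitrary means are included.

A *$K$-class representation* of $X$ expresses its law as a mixture of $K$ source models with priors $\pi_k>0$. With $j=\sqrt{-1}$,

$$\mathrm E\{e^{jt^\top X}\}=\sum_{k=1}^K\pi_k\Phi_k(t),\qquad \Phi_k(t)=\prod_i\varphi_{ki}(a_{ki}^\top t). \tag{2}$$

The *discriminative dimension of order $m$* of a family of classes is the least dimension of a subspace $V\subset\mathbb R^p$ such that, for each $i\le m$, the differences between their $i$th cumulant tensors lie in $V^{\otimes i}$. For a pair of classes we denote it by $\delta_m(k,l)$. If $m\ge2$, then

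$$\delta_m(k,l)\ge\operatorname{rank}(\Sigma_k-\Sigma_l). \tag{3}$$

## III. Identifiability Without Labels

*Theorem 1:* Let $\mathrm E\{\|X\|^m\}<\infty$ for an integer $m\ge2$. Suppose that $X$ has a $K$-class representation with

$$\delta_m(k,l)>8(K-1)\quad\text{for all }k\ne l. \tag{4}$$

Then every representation of $X$ with at most $K$ classes has exactly $K$ classes. After relabeling, it has the same priors, and the same class characteristic functions near the origin. In particular, it has the same means, covariances and CSP filters. If $\mathrm E\{e^{c\|X\|}\}<\infty$ for some $c>0$, it has the same class laws.

The competing representation need not satisfy (4), and may use any finite number of sources. By (3), nine discriminative filters suffice for two classes. Once the class laws are known, Comon's theorem [6] identifies square invertible mixing matrices up to scale and permutation, provided that each class has at most one Gaussian source and no constant one. This answers the question of [5] under (4) and an exponential moment.

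Without (4), we can still bound the size of an ambiguity. Two representations, with $K$ and $K'$ classes, give the identity

$$\sum_{k=1}^K\pi_k\Phi_k-\sum_{l=1}^{K'}\tilde\pi_l\tilde\Phi_l=0. \tag{5}$$

Call it *irreducible* if no nonempty proper subsum vanishes identically. Every identity splits into irreducible ones.

*Theorem 2:* If $X$ has an exponential moment and (5) is irreducible, the joint discriminative dimension of its $K+K'$ classes, of any order, is at most $4(K+K'-2)$. This value is attained for all $K,K'\ge1$.

Theorem 1 also gives a consistent estimator when the number of sources is bounded.

*Corollary 1:* Fix $B<\infty$. Consider representations with at most $K$ classes, each having at most $B$ sources and a fourth moment of the norm at most $B$. Suppose that the true representation is one of them and satisfies (4) with $m=2$. From $T$ stationary ergodic observations, select one whose Prokhorov distance to the empirical law is within $1/T$ of the infimum. Its priors and covariances converge almost surely to the true ones, up to relabeling.

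## IV. A Theorem on Products of Ridge Functions

Let $\mathcal A\subset\mathbb R^p$ be a finite set of pairwise nonparallel unit vectors. After merging parallel sources, (5) takes the form

$$\sum_{k=1}^nf_k(t)=0,\qquad f_k(t)=\prod_{a\in\mathcal A}\phi_{ka}(a^\top t), \tag{6}$$

with complex-valued $\phi_{ka}$. For $n=2$, taking logarithms gives the Darmois–Skitovich equation on which ICA rests. For $n>2$ this linearization is unavailable.

*Theorem 3:* Let $n\ge2$, and let (6) hold near $t^*\in\mathbb R^p$ with factors of class $C^m$, $m\ge1$. Suppose that no nonempty proper subsum vanishes at $t^*$. Then there is a subspace $V$, spanned by at most $4(n-2)$ members of $\mathcal A$, such that

$$\partial^\alpha\partial_h(f_k/f_l)(t^*)=0\qquad\text{for all }k,l,\ h\perp V,\ |\alpha|<m. \tag{7}$$

For analytic factors, $V$ can be chosen so that the ratios are constant along $V^\perp$ near $t^*$. The bound $4(n-2)$ is attained for every $n$, already with $m=2$.

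When the $f_k$ are products of linear forms, (6) is a depth-three polynomial identity. Dvir and Shpilka [13] and Kayal and Saraf [14] connected such identities with Sylvester–Gallai theorems, and Saxena and Seshadhri [15] proved the rank bound $3n^2$ over the reals. We borrow from [15] the plan of isolating a small "nucleus" and applying a Sylvester–Gallai theorem modulo it. Jacobians were applied to identity testing in [16].

The proof has three parts. Appendix B uses the projective dimension theorem to construct a nucleus of linear size for finite hyperplane arrangements. Appendix C extends the bound, with the same constant, to meromorphic factors of finite order. Appendix D deforms any $C^m$ counterexample into a meromorphic one of finite order. That deformation is what removes the need for light tails in Theorem 1.

## V. Assessment of the Hypotheses

### A. The Constant Four

For $x\in\mathbb R^4$, put

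$$P_1=(x_1^2-x_2^2)(x_3^2-x_4^2),\quad P_2=(x_1^2-x_3^2)(x_2^2-x_4^2),\quad P_3=(x_1^2-x_4^2)(x_2^2-x_3^2).$$

These satisfy the classical identity $P_2=P_1+P_3$. At $(3,2,1,0)$ their values are $5,32,27$, and the Hessian of $\log(P_1/P_2)$ has determinant $-2187/1600$. Permuting coordinates permutes the $P_i$ up to sign. We can therefore choose a nearby $x^0$ at which all $c_i=P_i(x^0)$ are positive and the Hessians of all three log-ratios are nonsingular. Define

$$\Psi_i(t)=\prod_{k\ne i}\frac{c_k}{P_k(x^0-jt)}.$$

Each $\Psi_i$ is a product of eight factors $1/(1-ja^\top t)$, so it describes eight independent exponential sources. The three covariances have nonsingular differences, and

$$c_2\Psi_2=c_1\Psi_1+c_3\Psi_3. \tag{8}$$

Given an irreducible identity (5), multiply it by $\Psi_2(t')$ in four new variables and expand that factor by (8) in one term. This adds a class on the chosen side and four discriminative dimensions. The identity remains irreducible, as is seen by comparing coefficients of the linearly independent functions $\Psi_1(t')$ and $\Psi_3(t')$. Starting from $K=K'=1$ proves sharpness in Theorems 2 and 3.

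Equation (8) also gives, on $\mathbb R^8$,

$$c_2\Psi_1(t)\Psi_2(t')+c_3\Psi_3(t)\Psi_1(t')=c_2\Psi_2(t)\Psi_1(t')+c_3\Psi_1(t)\Psi_3(t').$$

After normalization, these are two-class representations with different class covariances. Each has eight discriminative filters. Hence (4) is optimal for $K=2$. The classes in this example have unequal means.

### B. Linear Growth for Zero-Mean Classes

We use a familiar binomial construction (cf. [17]). Let $p=2K-2$, and let $Q_\theta$ have independent coordinates with law $(1-\theta)\mathcal N(0,1)+\theta\mathcal N(0,2)$. Since $Q_\theta$ is a polynomial of degree $2K-2$ in $\theta$,

$$\sum_{i=0}^{2K-1}(-1)^i\binom{2K-1}{i}Q_{i/(2K-1)}=0.$$

The even and odd terms give different $K$-class representations, and all covariance differences have rank $2(K-1)$. Thus the threshold in (4) is within a factor four of optimal for every $K\ge2$, even with zero means.

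### C. The Role of the Tails

Let $h$ be a smooth real characteristic function supported in $[-1/8,1/8]$. For $k=1,2$ and $\epsilon=0,1$, the function

$$\varphi_{k\epsilon}(u)=\tfrac12[h(u)+h(ku)]+\tfrac\epsilon4[h(u-1)+h(u+1)]$$

is a characteristic function, because $1+\epsilon\cos x\ge0$. Put

$$\Phi_{k\epsilon}(t)=\prod_{i=1}^p\varphi_{k\epsilon}(t_i)\prod_{i=2}^ph(t_1-t_i).$$

This vanishes unless all $t_i$ are near the same element of $\{0,\pm1\}$. Consequently $\Phi_{10}+\Phi_{21}=\Phi_{11}+\Phi_{20}$. All moments are finite and the covariance difference has rank $p$, yet the class laws are not determined. The last assertion of Theorem 1 therefore fails if its tail condition is weakened to finiteness of all moments.

### D. No Fixed Set of Moments Suffices

Take two centered elliptical Laplace laws with covariances $I$ and $2I$. Both laws and their equal mixture are infinitely divisible, since mixtures of exponential variances are [18]. By Tchakaloff's theorem [19], each Lévy measure can be replaced by a finitely supported one with the same moments of orders $2,\dots,N$. This produces source models with centered Poisson sources.

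Hence, for every $N$, some two-class source mixture with covariances $I$ and $2I$ has the same first $N$ moments as a single source model. Neither kurtosis nor any other fixed finite set of moments can yield Theorem 1.

## VI. Conclusions

For two classes made of finitely many independent finite-variance sources, nine discriminative filters make CSP identifiable without labels. For $K$ classes, the required number grows linearly. The largest irreducible ambiguity under an exponential moment is known exactly. The best pairwise threshold for $K\ge3$, and efficient algorithms for these models, are not settled here.

## Appendix A: Proof of Theorems 1 and 2 and Corollary 1

*Theorem 1:* In any representation, each class inherits the finite $m$th moment of $X$, and so does each independent summand. Thus (5) is an instance of (6) with $C^m$ factors and $n\le2K$. All terms are nonzero near the origin.

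For two true classes, (7) at the origin says that their cumulant differences of orders up to $m$ are supported on $V$. By (4), this fails for each of the finitely many subspaces spanned by at most $8(K-1)$ members of $\mathcal A$. By continuity, it fails throughout a ball around the origin.

On a dense open subset of that ball, every subsum is either nonzero or locally identically zero. At such a point, partition the terms into minimal vanishing groups. By Theorem 3, no group contains two true classes. Every group has at least two terms, and $K'\le K$. Hence $K'=K$, and the groups pair each true term with a competing term.

It follows by continuity that, at every point of the ball, the derivatives through order $m$ of the two lists of terms agree up to a permutation. At the origin these derivative lists differ between true classes, so the permutation is unique and constant nearby. After relabeling, $\pi_k\Phi_k=\tilde\pi_k\tilde\Phi_k$ near zero. Evaluation at zero identifies the priors. Under an exponential moment, all these functions are analytic on $\mathbb R^p$, so they agree everywhere. ∎

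*Theorem 2:* By analyticity, there is a point near the origin at which no proper subsum vanishes. Theorem 3 shows that all ratios are constant along $V^\perp$ there, with $\dim V\le4(K+K'-2)$. This extends analytically to the origin. Sharpness was proved in Section V-A. ∎

*Corollary 1:* Almost surely, the selected mixtures converge weakly to the true law. Write each class as its mean plus centered sources along unit vectors. The source variances add up to at most $\sqrt B$. Every subsequence therefore has a further subsequence along which the priors, means, vectors and source laws converge. The fourth-moment bound gives convergence of the covariances. The limit represents $X$ with at most $K$ classes, and Theorem 1 identifies it. ∎

## Appendix B: Finite Hyperplane Arrangements

"Generic" will mean outside a proper analytic subset. For a meromorphic matrix $J$, let $\operatorname{Fix}(J)$ be the space of constant vectors that belong to its column space $\operatorname{Im}J(t)$ for generic $t$. It is enough that they do so on an open set. We use two classical results.

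*Sylvester–Gallai theorem* [20], [21]: A finite set of lines through the origin that spans a real space of dimension at least $2k-1$ contains $k$ independent lines whose span contains no other line of the set.

*Rado's theorem* [22]: Finitely many sets of vectors have linearly independent representatives if and only if every $i$ of the sets span at least $i$ dimensions.

*Lemma 1:* Let $H$ range over finitely many distinct complex hyperplanes $a_H^\top w=z_H$ with real normals $a_H$. Let $\mu_H\in\mathbb C^q$ and

$$J(w)=\sum_H\frac{\mu_Ha_H^\top}{a_H^\top w-z_H}.$$

If $J$ has generic rank $\rho$ and $S=\operatorname{Fix}(J)$, then

$$\dim\operatorname{span}\{a_H:\mu_H\notin S\}\le4(\rho-\dim S).$$

*Proof:* Work modulo $S$ and discard the zero residues $\mu_H$. We may thus assume $S=0$.

Introduce homogeneous forms $\ell=a_H^\top w-z_Hw_0$ with residues $\mu_\ell=\mu_H$, and the form $\ell_0=w_0$ with residue $-\sum\mu_H$. This changes neither the generic rank nor $\operatorname{Fix}$. A *flat* is a complex span of some of these forms. For a flat $L$, put

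$$\psi_L=\sum_{\ell\in L}\mu_\ell\log\ell,\qquad \mu_L=\sum_{\ell\in L}\mu_\ell,\qquad S_L=\operatorname{Fix}(d\psi_L).$$

If $L\subset G$ and precisely the forms in $L$ vanish at $w^*$, then

$$\epsilon\,d\psi_G(w^*+\epsilon w)\longrightarrow d\psi_L(w)\quad\text{as }\epsilon\to0.$$

Hence generic rank is monotone in the flat. When the two ranks agree, passing to the limit in the minors gives $S_G\subset S_L$.

The Cauchy–Binet formula writes the $\rho$th exterior power of the full Jacobian as the sum of $\bigwedge^\rho d\psi_L$ over flats of dimension $\rho$. One summand is nonzero. Adjoining $\ell_0$ gives a flat $F$ with $\dim F\le\rho+1$, and every flat containing $F$ has generic rank $\rho$. Let $G\supset F$ be a minimal flat with $S_G=0$.

*Step 1: $\dim G\le2\rho+1$.* Regard $\psi_G$ as a function on the dual space of $G$. Choose a generic $w^1$ such that $E=\operatorname{Im}d\psi_G(w^1)$ contains none of the finitely many nonzero vectors $\mu_L$. Off the hyperplanes, define

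$$\Gamma=\{w:\operatorname{Im}d\psi_G(w)\subset E\}.$$

By the constant rank theorem, $\Gamma$ contains the local level set of $\psi_G$ through $w^1$. Its closure is therefore an algebraic cone of dimension at least $\dim G-\rho$.

Suppose $\dim G>2\rho+1$. By the projective dimension theorem, this closure contains a point $w^*\ne0$ at which all forms in $F$ vanish. The forms of $G$ vanishing there span a flat $L$ with $F\subset L\subsetneq G$. As $w\to w^*$ within $\Gamma$,

$$d\psi_G(w)(w-w^*)=\sum_{\ell\in G}\mu_\ell\Big(1-\frac{\ell(w^*)}{\ell(w)}\Big)\longrightarrow\mu_L.$$

Thus $\mu_L\in E$, and so $\mu_L=0$. For generic $w^2$, the map

$$(\epsilon,w)\longmapsto\psi_L(w)+(\psi_G-\psi_L)(w^*+\epsilon w)$$

is holomorphic near $(0,w^2)$. For $\epsilon\ne0$ it equals $\psi_G(w^*+\epsilon w)$, up to the choice of logarithms. Its rank is therefore at most $\rho$, while its restriction to $\epsilon=0$ already has rank $\rho$.

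The map and its restriction consequently have the same local image, a manifold of dimension $\rho$. Every vector in $S_L$ is everywhere tangent to this manifold, and hence lies in $S_G=0$. This contradicts the minimality of $G$.

*Step 2: The forms span at most $2\rho$ dimensions modulo $G$.* Since $\ell_0\in G$, the quotient configuration is real. If it spans at least $2\rho+1$ dimensions, the Sylvester–Gallai theorem gives a flat

$$G'=G\oplus\operatorname{span}(y_1,\dots,y_{\rho+1})$$

in which every given form outside $G$ is proportional to some $y_i+c$ with $c\in G$. Writing $x$ for coordinates belonging to $G$, we have

$$\frac{\partial\psi_{G'}}{\partial y_i}=\sum_c\frac{\mu_{i,c}}{y_i+c(x)}. \tag{9}$$

For generic $x$, the values of (9), as $y_i$ varies, span the nonzero constant space $E_i=\operatorname{span}_c\mu_{i,c}$.

The $\rho+1$ vectors (9) are always dependent. By Rado's theorem, some nonempty index set $I$ satisfies $\dim\sum_{i\in I}E_i\le|I|$. Take a minimal one. Minimality gives equality, and also gives Rado's condition for every subset of $I$. The vectors (9) with $i\in I$ thus generically span $\sum_{i\in I}E_i$. This contradicts $S_{G'}\subset S_G=0$.

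All forms together span at most $4\rho+1$ dimensions. Taking the quotient by $\ell_0$ finishes the proof. ∎

## Appendix C: Meromorphic Factors of Finite Order

*Lemma 2:* Suppose that the factors in (6) are meromorphic of finite order on $\mathbb C$, and that no nonempty proper subsum vanishes identically. Then all ratios are constant along $V^\perp$, for a subspace $V$ spanned by at most $4(n-2)$ members of $\mathcal A$.

*Proof:* Put $g_k=f_k/f_n$ for $k<n$. The Jacobian of $(\log g_k)_{k<n}$ is

$$J(t)=\sum_a\beta_a(a^\top t)a^\top,\qquad \beta_a=\big((\log(\phi_{ka}/\phi_{na}))'\big)_{k<n}.$$

Let $\sigma$ be its generic rank. The poles of $\beta_a$ are simple and have integer residue vectors. A pole $z_H$ defines a *polar hyperplane* $H$, with normal $a_H=a$ and residue $\mu_H\ne0$.

*Step 1: $\sigma\le n-2$ and $\operatorname{Fix}(J)=0$.* If $\sum b_kg_k$ is constant, the row vector $(b_kg_k)$ annihilates $J$. Since $\sum g_k=-1$, we get $\sigma\le n-2$.

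For $\mu\in\operatorname{Fix}(J)$, repeating this observation gives $\sum_k\mu_k^ig_k=0$ for all $i\ge1$. By the Vandermonde determinant, the terms sharing any nonzero value of $\mu_k$ add up to zero. Hence $\mu=0$. The same argument applies on any affine subspace on which no proper subsum vanishes identically.

*Step 2: Directions with finitely many poles.* Let $M_a$ be the smallest subspace containing the residues at all but finitely many poles of $\beta_a$. It is spanned by integer vectors.

By Hadamard's theorem [23], a finite-order meromorphic function with finitely many zeros and poles is a rational function times the exponential of a polynomial. Applying this to integer covectors, and then using linearity, gives

$$\lambda\beta_a\text{ is rational whenever }\lambda\text{ annihilates }M_a. \tag{10}$$

Put $W=\operatorname{span}\{a:M_a\ne0\}$. Call the translates of $W^\perp_{\mathbb C}$ *fibers*, the subscript denoting complexification.

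On a generic fiber, each $g_k$ is a rational function times the exponential of a polynomial. Exponentials whose exponents have nonconstant differences are linearly independent over the rational functions. Since no proper subsum vanishes on a generic fiber, all exponents are constant there. Therefore

$$J(t)h=\sum_{H:\,a_H\notin W}\frac{\mu_H\,a_H^\top h}{a_H^\top t-z_H},\qquad h\in W^\perp_{\mathbb C}, \tag{11}$$

where the sum is finite. Let $N(t)$ be the image of the linear map on the right, and let $\nu$ be its generic dimension.

Let $W'\supset W$ be the span of the normals of all polar hyperplanes. By (11), the ratios are constant along $W'^\perp$. The hyperplanes in (11) remain distinct on a generic fiber, so Step 1 and Lemma 1 give $\dim W'-\dim W\le4\nu$. It remains to prove

$$\dim W\le4(\sigma-\nu). \tag{12}$$

We record one more consequence of (11). There is a nonzero polynomial $Q$, constant on fibers, with the following property:

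(P) For every constant subspace $C$, the generic value of $\dim(C+N(t))$ on any fiber with $Q\ne0$ equals its generic value on $\mathbb C^p$.

Indeed, choose $Q$ so that the hyperplanes in (11) have the same intersection pattern on all these fibers. The exterior powers of (11) modulo $C$ are constant linear combinations of wedge products of the forms $d\log(a_H^\top t-z_H)$. By the Orlik–Solomon theorem [24, Ch. 3], the linear relations among these products depend only on the intersection pattern.

*Step 3: An extremal subspace.* For a real subspace $V\subset W$, define

$$M(V)=\sum_{a\notin V}M_a,\qquad \Theta_V(t)=\{\lambda J(t):\lambda\text{ annihilates }M(V)+N(t)\}.$$

Identifying rows with vectors, we have $\Theta_V(t)\subset W_{\mathbb C}$. Its generic dimension is

$$d(V)=\dim(\operatorname{Im}J+M(V))-\dim(N+M(V)). \tag{13}$$

In particular, $d(W)=\sigma-\nu$. Let $\mathcal G_V$ be the Zariski closure, in the Grassmannian, of the generic subspaces $\Theta_V(t)$.

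If $V\subset V'$, then $\Theta_V(t)\subset\Theta_{V'}(t)$. Projections of projective varieties are closed, so every member of $\mathcal G_V$ is contained in a member of $\mathcal G_{V'}$.

Call $V$ *admissible* if some $\Theta\in\mathcal G_V$ satisfies

$$\dim V\le4\dim(\Theta\cap V_{\mathbb C}).$$

The zero space is admissible. Choose an admissible $V$ of maximal dimension, with witness $\Theta^*$. Then $\Theta^*\subset V_{\mathbb C}$. Otherwise, adjoining the real and imaginary parts of a vector in $\Theta^*\setminus V_{\mathbb C}$ would increase $\dim V$ by one or two, and the dimension of the intersection by at least one.

If $V=W$, then (12) follows. Assume $V\ne W$, so that $M(V)\ne0$.

*Step 4: Choice of poles.* For $V\subset U\subset W$, put

$$e(U)=\dim(N+M(V))-\dim(N+M(U)),$$

with generic dimensions. Choose $V'\supsetneq V$ in $W$, of minimal dimension subject to $\dim V'-\dim V\le4e(V')$. If there is none, put $V'=W$. In either case, set

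$$r=\min\{\dim V'-\dim V,\ 4e(V')\}.$$

Let $\mathcal E$ consist of the pairs $(a,\mu)$ with $a\in\mathcal A\cap(V'\setminus V)$ and $\mu$ in a fixed basis of $M_a$. For a subset of $\mathcal E$, let $r_1$ be the rank of its first entries modulo $V$. Let $r_2$ be the generic rank of its second entries modulo $M(V')+N(t)$.

By the matroid intersection and union theorems [22], the largest $r_1$-independent subset that splits into four $r_2$-independent groups has size

$$\min_{Y\subset\mathcal E}\{r_1(\mathcal E\setminus Y)+4r_2(Y)\}. \tag{14}$$

Given $Y$, let $U$ be spanned by $V$ and the first entries of $\mathcal E\setminus Y$. Then $M(U)$ lies in the span of $M(V')$ and the second entries of $Y$. Hence $r_2(Y)\ge e(V')-e(U)$. Either $U=V'$, or the choice of $V'$ gives $\dim U-\dim V\ge4e(U)$. Thus (14) is at least $r$.

Select $r$ such pairs $(a_i,\mu_i)$, and put $A=\operatorname{span}(a_1,\dots,a_r)$. Then $A\subset V'$ and $A\cap V=0$.

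Call $z\in\mathbb C^r$ *good* if each $z_i$ is a pole of $\beta_{a_i}$ and the corresponding residues form four groups, each generically independent modulo $M(V')+N(t)$. Good tuples are Zariski dense. To see this, replace the $\mu_i$ by residues one at a time. The vectors that would destroy independence form a subspace not containing $M_{a_i}$, so infinitely many poles are available at each step. Any given nonzero polynomial in $z$ can therefore be avoided.

*Step 5: Passing to the poles.* Let $\mathcal C$ be the set of $d(V)$-dimensional subspaces contained in some $\Theta'\in\mathcal G_{V'}$ with

$$\dim(\Theta'\cap A_{\mathbb C})\ge r/4. \tag{15}$$

This set is Zariski closed. We claim that it contains $\mathcal G_V$.

Use linear coordinates $(u,v)$, where $u_i=a_i^\top t$ and $v$ includes the forms of a basis of $V$. By (10) and (11), clearing denominators gives a Plücker vector $\theta(t)$ for $\Theta_V(t)$ whose entries are polynomials in $u$ with coefficients entire in $v$.

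Let $z$ be good. The affine space $F_z=\{u=z\}$ is a union of fibers. Suppose $Q$ does not vanish identically on it, and take a generic $t^0\in F_z$. As $\epsilon\to0$,

$$\epsilon J(t^0+\epsilon w)\longrightarrow\sum_{H\supset F_z}\frac{\mu_Ha_H^\top}{a_H^\top w}, \tag{16}$$

locally uniformly for generic $w$. All normals on the right lie in $A$.

Reduce the right side modulo $M(V')+N(t^0)$. By (P), the four selected groups of residues remain independent. Any subspace $S$ thus contains at most $4\dim S$ of the $r$ selected residues. If the reduced matrix has generic rank $\rho$ and $S$ is its space $\operatorname{Fix}$, Lemma 1 gives

$$r-4\dim S\le4(\rho-\dim S).$$

Hence $\rho\ge r/4$.

Also by (P), the annihilator of $M(V')+N(t)$ has a holomorphic basis near $t^0$. Apply this basis to (16) along generic points $t^0+\epsilon w_\epsilon$, with $w_\epsilon$ tending to a generic $w$. A subsequential limit $\Theta'\in\mathcal G_{V'}$ of the spaces $\Theta_{V'}$ then satisfies (15). If $\theta(t^0)\ne0$, this limit also contains the subspace represented by $\theta(t^0)$, which therefore belongs to $\mathcal C$.

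Let $P$ be any homogeneous polynomial of positive degree vanishing on $\mathcal C$. We have shown that $Q\cdot P(\theta)$ vanishes on $F_z$ for every good $z$. It is polynomial in $u$, and good tuples are Zariski dense, so it vanishes identically. Thus $P(\theta)\equiv0$, which proves the claim.

*Step 6: Conclusion.* Apply the claim to $\Theta^*\subset V_{\mathbb C}$. Since $A\cap V=0$, we obtain $\Theta'\in\mathcal G_{V'}$ with

$$\dim(\Theta'\cap V'_{\mathbb C})\ge d(V)+r/4.$$

If $r=\dim V'-\dim V$, then $V'$ is admissible, contrary to the choice of $V$. Otherwise $V'=W$ and $r=4e(W)$, so $d(W)\ge d(V)+e(W)$. By (13), this means

$$\dim\operatorname{Im}J\ge\dim(\operatorname{Im}J+M(V)).$$

Hence $0\ne M(V)\subset\operatorname{Fix}(J)$, contrary to Step 1. This proves (12), and so $\dim W'\le4\sigma\le4(n-2)$. ∎

## Appendix D: Proof of Theorem 3

Suppose that (7) fails for every subspace spanned by at most $4(n-2)$ members of $\mathcal A$. For each such subspace, take the numerator of one offending derivative. Let $D$ be the product of these numerators and of all nonempty proper subsums.

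Then $D$ is a polynomial in the factors and their derivatives through order $m$, and $D(t^*)\ne0$. We will construct a finite-order meromorphic solution of (6) with $D\not\equiv0$, contradicting Lemma 2.

The construction uses the linearity of (6) in each vector $\phi_a=(\phi_{ka})_k$. Writing $t=ua+v$ with $v\perp a$, the equation becomes

$$G_a(u,v)\phi_a(u)=0,\qquad G_a=\Big(\prod_{b\ne a}\phi_{kb}(b^\top t)\Big)_k. \tag{17}$$

*Step 1: Solutions of any finite smoothness.* This step uses the averaging technique of regularity theory for functional equations [25]. Suppose all factors are $C^s$, $s\ge m$, and $D\ne0$ on a box in $(u,v)$.

Choose $u_0$ maximizing the dimension $d$ of the span of the rows $G_a(u_0,v)$ as $v$ varies. There are smooth compactly supported $\chi_1,\dots,\chi_d$ for which

$$T_i(u)=\int G_a(u,v)\chi_i(v)\,dv$$

form a basis of this span for every $u$ near $u_0$.

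Each $T_i$ is $C^{s+1}$. Indeed, after $s$ differentiations, a term can be differentiated again unless all $s$ derivatives fall on one factor $\phi_{kb}$. In that case choose $h\perp a$ with $b^\top h=b^\top a$, and substitute $v\mapsto v-(u-u_0)h$. That factor no longer depends on $u$, and the other factors are $C^1$.

The common kernel of the $T_i$ therefore has a $C^{s+1}$ basis. Replace the coordinates of $\phi_a$ in this basis by their Taylor polynomials of degree $m$ at $u_0$. Equation (17) is preserved, $\phi_a$ becomes $C^{s+1}$, and $D$ remains nonzero near $u=u_0$. Repeating this for each $a$, on shrinking domains, gives a $C^s$ solution with $D\ne0$ for every finite $s$.

*Step 2: A holomorphic solution.* Ritt's theorem of zeros [26], [27] states that a finite system of algebraic partial differential equations over $\mathbb C$ has a holomorphic solution on some open set, unless $1$ lies in the differential ideal it generates. Apply it to unknown functions $y_{ka}(t)$ and $y_0(t)$, subject to

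$$\partial_hy_{ka}=0\ \ (h\perp a),\qquad \sum_k\prod_ay_{ka}=0,\qqu y_0D=1.$$

A representation of $1$ in the ideal would involve finitely many derivatives. Evaluating it on a sufficiently smooth solution from Step 1 would give $1=0$. Hence (6) has a local holomorphic solution with $D\ne0$.

*Step 3: Removing the free functions.* Treat each $a$ in turn. Let $d$ be the generic rank of the family of all rows $\partial_v^\alpha G_a$. Choose a nonzero $d\times d$ minor $\Delta_a$. Choose also a point $(u_0,v_0)$ at which $\Delta_a$, $D$ and all previously selected minors are nonzero.

By Taylor expansion in $v$, equation (17) near this point is equivalent to the $d$ selected equations on the line $v=v_0$. The coordinates of $\phi_a$ outside the columns of $\Delta_a$ can therefore be chosen freely. Replace them by Taylor polynomials of high degree at $u_0$, and solve for the others.

This preserves (6) and any prescribed finite number of derivatives at the point. In particular, $D$ and all selected minors remain nonzero there.

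After one pass through $\mathcal A$, translate the last point to the origin. For every $a$, the free coordinates are polynomials, $\Delta_a(0)\ne0$, and the selected equations still hold because (6) does. Cramer's rule on the line $t=ua$ gives

$$\phi_{ka}(u)=R_{ka}\Big(u,\ \big\{\phi_{lb}^{(i)}\big((a^\top b)u\big)\big\}_{b\ne a}\Big), \tag{18}$$

where $R_{ka}$ is rational in finitely many arguments and its denominator is nonzero at $u=0$.

*Step 4: Continuation.* Choose $0<\kappa<1$ with $|a^\top b|<\kappa$ for all $a\ne b$. As in Poincaré's classical treatment of multiplication theorems, (18) extends all factors meromorphically from a disk of radius $r$ to one of radius $r/\kappa$. They therefore extend to $\mathbb C$.

Let $\mathcal T(r)$ be the sum of their Nevanlinna characteristics. The standard estimates for rational operations and derivatives [23], applied to (18), give

$$\mathcal T(r)\le C\,\mathcal T(\kappa r)+C\log r$$

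for large $r$. Iteration shows that $\mathcal T$ grows at most polynomially, so the factors have finite order. Equation (6) persists and $D\not\equiv0$. This contradicts Lemma 2 and proves (7).

For analytic factors, (7) holds for every $m$. There are finitely many candidate subspaces, so one works for all $m$, and Taylor expansion gives constancy along $V^\perp$. Sharpness was proved in Section V-A. ∎
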